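\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\R}{\mathcal{R}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareRobustCommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\mP}{\mathsf{p}}
\newcommand{\mC}{\mathsf{c}}
\newcommand{\mZ}{\mathsf{z}}
\newcommand{\mW}{\mathsf{w}}
\newcommand{\mL}{\mathsf{lex}}

\title{A Joint Representation Theorem, with Auxiliary Atoms, for System~W and Five Related Inference Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A conditional knowledge base can be completed to an inference relation in several ways. Komo and Beierle proved that system~W captures and strictly extends skeptical c-inference, system~Z, and structural inference. We strengthen their theorem to an exact characterization, which also covers p-entailment and lexicographic inference. Besides the known inclusions, the six modes obey four mixed rules. We give a finite list of postulates that six relations over a finite alphabet satisfy if and only if they are the restrictions of the six inference relations of one finite, consistent knowledge base, which may use auxiliary atoms. For an alphabet of $m$ atoms, $2^m\pm O(m)$ auxiliary atoms are necessary and sufficient in the worst case. The postulates are therefore complete for all quantifier-free laws connecting the six modes. We also show that the validity of such laws is coNP-complete.
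\end{abstract}

\section{Introduction}

A central task in nonmonotonic reasoning is to determine what follows from a set $\R$ of defeasible rules. The most cautious of the standard answers is p-entailment, the closure of $\R$ under system~P \cite{Adams,KLM,LM}. System~Z \cite{Pearl,GP} selects one ranking model of $\R$. Skeptical c-inference \cite{BEKK} uses the c-representations of $\R$ \cite{KI}. Structural inference \cite{KE} compares the sets of rules that two worlds falsify, and lexicographic inference \cite{Lehmann} counts these rules in order of specificity.

Komo and Beierle \cite{KB20,KB22} introduced system~W. Their main theorem says that it contains c-inference, system~Z, and structural inference for every consistent knowledge base, and that each inclusion is strict for some knowledge base. Later work located system~W more precisely. It lies strictly below lexicographic inference \cite{HBprop}, and it coincides with the multipreference closure of Giordano and Gliozzi \cite{GG,HBmp}. Haldimann and Beierle \cite{HBapprox} placed further operators between it and its neighbours, among them the closure of system~Z and c-inference under system~P. Beierle, Haldimann, and Schwarzer \cite{BHS} studied which relations on worlds can be obtained by applying an inference operator to a knowledge base.

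Inclusions and separating examples do not tell us how far apart the inference relations of one knowledge base can be, or whether they constrain each other in additional ways. Here we answer both questions for finite, consistent propositional knowledge bases. We obtain the following results:
\begin{itemize}
\item For every such knowledge base, p-entailment, c-inference, and structural inference obey four \emph{mixed rules}. None of these follows from our other postulates, which include the known inclusions.
\item Our postulates hold for six relations over a finite alphabet $\Sigma$ exactly if a single knowledge base, over a possibly larger alphabet, induces all six on $\Sigma$ (Theorem~\ref{thm:main}). This describes all possible gaps on $\Sigma$ between system~W and the relations it captures.
\item For $|\Sigma|=m\ge 2$, the worst-case number of auxiliary atoms lies between $2^m-m-2$ and $2^m+3m+5$.
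\item Every valid quantifier-free law about the six modes follows from the postulates. Every invalid one has a small counterexample, and validity is coNP-complete (Theorem~\ref{thm:laws}).
\end{itemize}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:postulates} states the postulates and proves that they are necessary. Section~\ref{sec:schemes} constructs knowledge bases with prescribed inference relations. Section~\ref{sec:main} proves the representation theorem and its consequences, and Section~\ref{sec:conclusions} lists open questions.

\section{Conditional Logic and Six Inference Modes}\label{sec:background}

All alphabets are finite. We write $\Omega_\Sigma$, or just $\Omega$, for the set of worlds over the alphabet $\Sigma$. A formula is identified with its set of worlds, $AB$ stands for $A\wedge B$, and $\ol A$ for $\neg A$. A conditional $(B|A)$ is \emph{verified} by the worlds in $AB$ and \emph{falsified} by those in $A\ol B$. A \emph{knowledge base} $\R$ is a finite set of conditionals, and $\xi(\omega)$ is the set of its members falsified by $\omega$.

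A \emph{ranking function} is a map $\kappa:\Omega\to\mathbb N_0$ that takes the value $0$. We put $\kappa(X)=\min_{\omega\in X}\kappa(\omega)$ and $\kappa(\emptyset)=\infty$. We write $A\nm^\kappa B$ if $A\equiv\bot$ or $\kappa(AB)<\kappa(A\ol B)$. The function $\kappa$ is a \emph{model} of $\R$ if $\kappa(AB)<\kappa(A\ol B)$ for all $(B|A)\in\R$, and $\R$ is \emph{consistent} if it has a model. A \emph{c-representation} \cite{KI} is a model of the form $\kappa(\omega)=\sum_{r\in\xi(\omega)}\eta_r$ with \emph{impacts} $\eta_r\in\mathbb N_0$.

A set of conditionals \emph{tolerates} $r$ if some world verifies $r$ and falsifies no member of the set. A consistent $\R$ has a partition $(\R_0,\dots,\R_l)$ in which $\R_j$ consists of those members of $\R\setminus\bigcup_{i<j}\R_i$ that this set tolerates. Let $\xi^j(\omega)=\xi(\omega)\cap\R_j$. Put $\kappa^Z(\omega)=0$ if $\xi(\omega)=\emptyset$, and $\kappa^Z(\omega)=1+\max\{j\mid\xi^j(\omega)\neq\emptyset\}$ otherwise. Then $\kappa^Z$ is the pointwise least model of $\R$ \cite{Pearl,GP}.

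\begin{definition}[inference modes]
Let $\R$ be consistent. \emph{P-entailment} $\nm^{\mP}_\R$ is the intersection of the relations $\nm^\kappa$ over all models of $\R$. \emph{C-inference} $\nm^{\mC}_\R$ is their intersection over all c-representations. \emph{System~Z} $\nm^{\mZ}_\R$ is $\nm^{\kappa^Z}$. Further, let
\begin{itemize}
\item $\omega<^\sigma\omega'$ iff $\xi(\omega)\subsetneq\xi(\omega')$;
\item $\omega<^{\mW}\omega'$ iff there is $j$ with $\xi^j(\omega)\subsetneq\xi^j(\omega')$ and $\xi^i(\omega)=\xi^i(\omega')$ for all $i>j$;
\item $\omega<^{\mL}\omega'$ iff there is $j$ with $|\xi^j(\omega)|<|\xi^j(\omega')|$ and $|\xi^i(\omega)|=|\xi^i(\omega')|$ for all $i>j$.
\end{itemize}
For $*\in\{\sigma,\mW,\mL\}$, let $A\nm^*_\R B$ iff every world in $A\ol B$ has a world in $AB$ below it in $<^*$. These relations are \emph{structural inference}, \emph{system~W}, and \emph{lexicographic inference}.
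\end{definition}

Directly from the definitions, each of $\omega<^\sigma\omega'$ and $\kappa^Z(\omega)<\kappa^Z(\omega')$ implies $\omega<^{\mW}\omega'$, which in turn implies $\omega<^{\mL}\omega'$.

\begin{proposition}[\cite{KB20,KB22,HBprop}]\label{prop:known}
For every consistent $\R$,
\[
{\nm^{\mP}_\R}\subseteq{\nm^{\mC}_\R}\cap{\nm^{\mZ}_\R}
\qquad\text{and}\qquad
{\nm^{\mC}_\R}\cup{\nm^{\mZ}_\R}\cup{\nm^{\sigma}_\R}\subseteq{\nm^{\mW}_\R}\subseteq{\nm^{\mL}_\R}.
\]
\end{proposition}

Call a relation $\nm$ on formulas \emph{regular} if it satisfies system~P and $A\nm\bot$ holds only for $A\equiv\bot$. We use two classical facts about finite alphabets \cite{KLM,LM}. First, $\nm$ is regular iff it is given by a finite, strictly partially ordered set of states labelled with worlds, in which every world occurs as a label. Here $A\nm B$ means that all minimal states among those with label in $A$ have their label in $B$. Second, $\nm$ is regular and satisfies rational monotony iff it equals $\nm^\kappa$ for a ranking function $\kappa$.

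It is convenient to describe a regular relation by a variant of the ordering of formulas in \cite{KLM,LM}:
\[
A\prec B\quad\text{iff}\quad A\vee B\nm\ol B,
\qquad\qquad
d(X)=\{\omega\mid X\prec\{\omega\}\}.
\]
Thus $A\prec B$ says that $A$ is more normal than $B$. For $\nm^\kappa$, the operator $d$ is $d^\kappa(X)=\{\omega\mid\kappa(\omega)>\kappa(X)\}$.

\begin{lemma}\label{lem:d}
Let $\nm$ be regular.
\begin{enumerate}
\item[(i)] $X\prec Y$ iff $Y\subseteq d(X)$. Moreover, $A\nm B$ iff $A\ol B\subseteq d(A)$.
\item[(ii)] The operator $d$ is monotone, $d(\emptyset)=\emptyset$, and $d(\Omega)\neq\Omega$.
\item[(iii)] If $Y\subseteq d(X\cup Y)$, then $d(X\cup Y)=d(X)$. In particular, $d(X\cup d(X))=d(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Represent $\nm$ by labelled states. By finiteness, $X\prec Y$ iff every $Y$-state lies above an $X$-state. Also $A\nm B$ iff $A\prec A\ol B$. This gives (i) and (ii). Under the hypothesis of (iii), all minimal $(X\cup Y)$-states are $X$-states. So a state above an $(X\cup Y)$-state is above an $X$-state. \qed
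\end{proof}

\section{Interaction between the Inference Modes}\label{sec:postulates}

We treat the six inference relations of a knowledge base as one object.

\begin{definition}[profile, realizable, admissible]
A \emph{profile} over $\Sigma$ is a family of relations $\nm^*$ on the formulas over $\Sigma$, where $*\in\{\mP,\mC,\mZ,\sigma,\mW,\mL\}$. A consistent knowledge base $\R$ over an alphabet $\Gamma\supseteq\Sigma$ \emph{realizes} the profile if each $\nm^*$ is the restriction of $\nm^*_\R$ to formulas over $\Sigma$. The atoms in $\Gamma\setminus\Sigma$ are \emph{auxiliary}. The profile is \emph{admissible} if it satisfies the following postulates for all $A,B,C$.
\begin{description}
\item[(Reg)] All six relations are regular, and $\nm^{\mZ}$ and $\nm^{\mL}$ satisfy rational monotony.
\item[(Inc)] The inclusions of Proposition~\ref{prop:known} hold.
\item[(Norm)] If $\top\nm^{\mP}\ol A$ fails and $*\ne\mP$, then $A\nm^*B$ iff $\top\nm^{\mP}\ol A\vee B$.
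\item[(M1)] If $A\prec^\sigma B$ and $A\vee B\prec^{\mC}C$, then $A\prec^{\mC}C$.
\item[(M2)] If $A\prec^{\mC}B$ and $B\prec^\sigma C$, then $A\prec^{\mC}C$.
\item[(M3)] If $A\prec^{\mP}B$ and $B\prec^\sigma C$, then $A\prec^{\mP}C$.
\item[(M4)] If $A\prec^{\mP}B$ and $B\prec^{\mC}C$, then $A\prec^{\mP}C$.
\end{description}
\end{definition}

The first three postulates collect familiar properties. In particular, (Norm) is a joint form of weak rational monotony, that is, rational monotony for the premise $\top$. We call (M1)--(M4) the \emph{mixed rules}.

Assume (Reg), and write $d_*$ for the operator of $\nm^*$. Put $E=d_{\mP}(\Omega)$ and $N=\Omega\setminus E$, so that $N\neq\emptyset$. By Lemma~\ref{lem:d}, (Norm) says that
\begin{equation}\label{eq:norm}
d_*(X)=E\quad\text{whenever }X\cap N\neq\emptyset\text{ and }*\neq\mP.
\end{equation}
By monotonicity, all six operators then take their values inside $E$. Call a set $U$ \emph{$*$-closed} if $d_*(U)\subseteq U$. Rule (M1) says that $d_{\mC}(X\cup d_\sigma(X))=d_{\mC}(X)$ for all $X$. Rule (M2) says that every $d_{\mC}(X)$ is $\sigma$-closed. Rules (M3) and (M4) say that every $d_{\mP}(X)$ is $\sigma$-closed and $\mC$-closed.

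The last two rules rest on the following link between p-entailment and c-representations. Its proof uses exponentially growing impacts, as does the proof in \cite{KB20} that system~W captures c-inference.

\begin{proposition}\label{prop:threshold}
Let $\R$ be consistent, let $d_{\mP}$ be the operator of $\nm^{\mP}_\R$, and let $X\subseteq\Omega$. There are a c-representation $\kappa$ of $\R$ and an integer $t$ such that $d_{\mP}(X)=\{\omega\mid\kappa(\omega)\ge t\}$.
\end{proposition}

\begin{proof}
We enumerate $\R$ as $r_1,\dots,r_n$ and choose worlds $v_i$ such that $v_i$ verifies $r_i$ and $\xi(v_i)\subseteq\{r_1,\dots,r_{i-1}\}$. Any partial enumeration can be continued. Indeed, among the worlds verifying a remaining conditional, one of least $\kappa^Z$-rank falsifies no remaining conditional. We choose $v_i\notin X$ for as long as some choice of $(r_i,v_i)$ allows it, say for $i=1,\dots,q$.

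Give $r_i$ the impact $2^{i-1}$, and let $\kappa$ be the resulting function. Then $\kappa(v_i)<2^{i-1}$, while every world falsifying $r_i$ has rank at least $2^{i-1}$. So $\kappa$ is a c-representation. The set $D=\{\omega\mid\kappa(\omega)\ge2^q\}$ consists of the worlds that falsify some $r_i$ with $i>q$. We show that $D=d_{\mP}(X)$.

Suppose $D\neq\emptyset$. Let $\kappa'$ be any model, and take $y\in D$ of least $\kappa'$-rank. It falsifies some $r_i$ with $i>q$, and $r_i$ is verified by a world $v$ with $\kappa'(v)<\kappa'(y)$. Then $v\notin D$, so $(r_i,v)$ was a possible choice at step $q+1$. Hence $v\in X$ and $\kappa'(X)<\kappa'(D)$. This proves $D\subseteq d_{\mP}(X)$.

For the converse, put $\kappa'(\omega)=\max\{\kappa(\omega),2^q-1\}$ for $\omega\in X$, and $\kappa'(\omega)=\kappa(\omega)$ otherwise. Then $\kappa'\ge\kappa$, and $\kappa'(v_i)<2^{i-1}$ still holds for all $i$. So $\kappa'$ is a model. Every $y\notin D$ satisfies $\kappa'(y)\le2^q-1\le\kappa'(X)$, and hence $y\notin d_{\mP}(X)$. \qed
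\end{proof}

\begin{proposition}[necessity]\label{prop:necessity}
Every realizable profile is admissible.
\end{proposition}

\begin{proof}
The postulates are preserved under restriction to a subalphabet. So we consider the six relations of a consistent $\R$ over its full alphabet.

The relations $\nm^{\mP}_\R$ and $\nm^{\mC}_\R$ are intersections of nonempty families of regular relations. The other four are given by strict partial orders on worlds, which for $\mZ$ and $\mL$ come from ranking functions. This gives (Reg), and (Inc) is Proposition~\ref{prop:known}.

A world that falsifies a conditional has positive rank in every model, and all other worlds have $\kappa^Z$-rank $0$. Thus $N=\{\omega\mid\xi(\omega)=\emptyset\}$. This is the zero set of $\kappa^Z$ and of every c-representation. In each of $<^\sigma$, $<^{\mW}$, and $<^{\mL}$, the worlds in $N$ are minimal and lie below all worlds outside $N$. This gives \eqref{eq:norm}.

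Let $\kappa$ be any c-representation. As impacts are nonnegative, $X\prec^\sigma Y$ implies $\kappa(X)\le\kappa(Y)$. The mixed rules are trivial for $C=\emptyset$, so let $C\neq\emptyset$. The premises of (M1) give $\kappa(A)=\kappa(A\vee B)<\kappa(C)$, and those of (M2) give $\kappa(A)<\kappa(B)\le\kappa(C)$. Both rules follow.

For (M3) and (M4), take $\kappa$ and $t$ from Proposition~\ref{prop:threshold} with $X=A$. The first premise gives $\kappa(B)\ge t$, and the second gives $\kappa(C)\ge\kappa(B)$. Hence $C\subseteq d_{\mP}(A)$. \qed
\end{proof}

\begin{example}[independence of the mixed rules]
Let $\Omega=\{\nu,x,y,u\}$. We define profiles by strict partial orders on $\Omega$ in which $\nu$ lies below the other three worlds. For $\mZ$, $\mW$, and $\mL$ we always use $x<y<u$. The table gives the remaining comparisons among $x,y,u$.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
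\toprule
$\mP$ & $\mC$ & $\sigma$ & violated rule\\
\midrule
none & $y<u$ & $x<y$ & (M1)\\
none & $x<y$ & $y<u$ & (M2)\\
$x<y$ & $x<y,\ x<u$ & $y<u$ & (M3)\\
$x<y$ & $x<y<u$ & none & (M4)\\
\bottomrule
\end{tabular}
\end{center}
In each row, the named rule fails for $A=\{x\}$, $B=\{y\}$, $C=\{u\}$, and all other postulates hold. So these four profiles respect all inclusions of Proposition~\ref{prop:known}, but no knowledge base realizes any of them.
\end{example}

\section{Ranking Schemes on Worlds}\label{sec:schemes}

To prove the converse of Proposition~\ref{prop:necessity}, we describe a profile by a family of ranking functions and turn this family into a knowledge base.

Let $\Omega$ be a finite set, $\emptyset\ne N\subseteq\Omega$, and $E=\Omega\setminus N$. A \emph{layering} is a ranking function $\lambda$ on $\Omega$ whose range has no gaps. Its \emph{upper sets} are the sets $\{x\mid\lambda(x)\ge i\}$, and those other than $\Omega$ and $\emptyset$ are \emph{proper}. Layerings thus correspond to chains of sets from $\Omega$ to $\emptyset$. An \emph{$N$-layering} is a layering with zero set $N$. We say that $\lambda$ \emph{refines} $\rho$ if every upper set of $\rho$ is an upper set of $\lambda$.

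\begin{definition}[scheme]
A \emph{scheme} on $(\Omega,N)$ consists of an $N$-layering $\zeta$, finite sets $G_{\mW}\subseteq G_{\mC}\subseteq G$ of \emph{blocks}, a block $g_0\in G_{\mW}$, and the following data:
\begin{itemize}
\item for $g\in G$, an $N$-layering $\lambda_g$;
\item for $g\in G_{\mC}$, an $N$-layering $\rho_g$ refined by $\lambda_g$;
\item for $g\in G_{\mC}$, a map $\delta_g$ from $\Omega$ to the upper sets of $\rho_g$, such that $x\notin\delta_g(x)$ for all $x$, and $\delta_g(\nu_g)=E$ for some $\nu_g\in N$.
\end{itemize}
For $g\in G_{\mW}$ we require that $\rho_g=\lambda_g$ refines $\zeta$ and that $\delta_g(x)=d^\zeta(\{x\})$. The \emph{operators} of the scheme are
\begin{equation}\label{eq:ops}
\begin{aligned}
e_{\mZ}(X)&=d^\zeta(X), & e_{\mL}(X)&=d^{\lambda_{g_0}}(X),\\
e_{\mW}(X)&=\bigcap_{g\in G_{\mW}}d^{\lambda_g}(X),\qquad & e_\sigma(X)&=\bigcap_{g\in G}d^{\lambda_g}(X),\\
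e_{\mC}(X)&=\bigcap_{g\in G_{\mC}}d^{\rho_g}(X), & e_{\mP}(X)&=\bigcap_{g\in G_{\mC}}\ \bigcup_{x\in X}\delta_g(x).
\end{aligned}
\end{equation}
\end{definition}

We need a single knowledge base in which each inference mode depends on exactly the data that \eqref{eq:ops} assigns to it.

\begin{proposition}[realization of schemes]\label{prop:realize}
Let $|\Sigma|=m$ and $M=2^m$, and consider a scheme on $(\Omega_\Sigma,N)$. There is a consistent knowledge base $\R$ over an extension of $\Sigma$ such that, for all six modes $*$ and all $X,Y\subseteq\Omega_\Sigma$,
\[
X\prec^*_\R Y\quad\text{iff}\quad Y\subseteq e_*(X).
\]
It has at most $5M^2|G|$ conditionals and at most $\lceil\log_2(M^2+2M|G|)\rceil+m+1$ auxiliary atoms.
\end{proposition}

\begin{proof}
If $E=\emptyset$, take $\R=\{(\top|\top)\}$. Otherwise let $k=\max\zeta$. Then $1\le k<M$, and all layerings have values below $M$.

\smallskip\noindent\emph{States and rules.}
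Let $T$ consist of the following states, each labelled with a world in $\Omega=\Omega_\Sigma$:
\begin{itemize}
\item a state $x^g$ with label $x$, for $x\in\Omega$ and $g\in G$; we write $U^g=\{x^g\mid x\in U\}$;
\item a state $(i,\nu)$ with label $\nu$, for $0\le i\le k$ and $\nu\in N$; we write $L_i=\{i\}\times N$;
\item a \emph{pin} $s_{g,U}$ with an arbitrary label in $N$, for each $g\in G_{\mC}$ and each proper upper set $U$ of $\rho_g$.
\end{itemize}
A \emph{rule} is a pair $(V,F)$ of disjoint sets of states, its verifying and its falsifying states. A function $\kappa:T\to\mathbb N_0$ \emph{accepts} it if $\kappa(V)<\kappa(F)$. We use these rules:
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
ladder & $(L_{i-1},L_i)$ & $1\le i\le k$\\
cut & $(L_0,\ U^g\cup\{s_{g,U}\})$ & $g\in G$, $U$ a proper upper set of $\lambda_g$\\
link & $(\{x^g\},\ \delta_g(x)^g)$ & $g\in G_{\mC}$, $x\in\Omega$, $\delta_g(x)\neq\emptyset$\\
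lift & $(L_k,\ E^g)$ & $g\in G_{\mC}\setminus G_{\mW}$\\
guard & $(\{x^{g_0}\},\ E^g)$ & $g\in G\setminus G_{\mC}$, $x\in\Omega$\\
\bottomrule
\end{tabular}
\end{center}
In a cut rule, the pin is omitted if it does not exist. The rules in the last four rows \emph{belong to} $g$. At most $2M$ rules belong to any block, and fewer than $2M$ belong to $g_0$. We take $2M$ copies of every rule belonging to a block in $G_{\mW}\setminus\{g_0\}$, and one copy of every other rule. This gives at most $5M^2|G|$ copies in all. Also $|T|\le M^2+2M|G|$.

\smallskip\noindent\emph{Encoding.}
Let $\Gamma=\Sigma\cup\Sigma_1\cup\Sigma_2$, with $\lceil\log_2|T|\rceil$ new atoms in $\Sigma_1$ and $m+1$ new atoms in $\Sigma_2$. Choose a surjection $\pi:\Omega_\Gamma\to T$ that does not depend on $\Sigma_2$ and for which the label of $\pi(\omega)$ is the $\Sigma$-part of $\omega$. The $j$-th copy of $(V,F)$ becomes a conditional that is falsified exactly by $\pi^{-1}(F)$. It is verified exactly by those worlds in $\pi^{-1}(V)$ whose $\Sigma_2$-part is the $j$-th of the $2M$ assignments. These pairwise inequivalent conditionals form $\R$.

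If a ranking function $\kappa$ on $T$ accepts all rules, then $\kappa\circ\pi$ is a model of $\R$. If $\kappa$ is a model of $\R$, then $s\mapsto\kappa(\pi^{-1}(s))$ accepts all rules. Both translations preserve the ranks of formulas over $\Sigma$. Moreover, $\xi(\omega)$ depends only on $\pi(\omega)$, and all copies of a rule are tolerated by the same subsets of $\R$. We may therefore work with states instead of worlds over $\Gamma$.

For each rule belonging to $g$, the set of $x$ for which $x^g$ falsifies it is a proper upper set of $\lambda_g$. Every proper upper set occurs in this way, and $x^g$ falsifies no other rules. Hence $\xi(x^g)=\emptyset$ iff $x\in N$, and
\begin{equation}\label{eq:chain}
\xi(x^g)\subseteq\xi(y^g)\ \text{ iff }\ \lambda_g(x)\le\lambda_g(y),
\qquad
\xi(x^h)\cap\xi(y^g)=\emptyset\ \text{ for }h\neq g.
\end{equation}

\smallskip\noindent\emph{System Z.}
Give the value $i$ to the states in $L_i$ and the value $1$ to the pins. Give $x^g$ the value $\zeta(x)$ if $g\in G_{\mW}$, and $M\lambda_g(x)$ otherwise. This function accepts all rules, so $\R$ is consistent.

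Conversely, let $\kappa$ accept all rules. By induction, the ladder rules give $\kappa(L_i)\ge i$, and the link rules give $\kappa(x^g)\ge\zeta(x)$ for $g\in G_{\mW}$. The lift and guard rules then give $\kappa(E^g)>k$ for $g\notin G_{\mW}$. Since $\kappa^Z$ is the least model,
\begin{equation}\label{eq:z}
\kappa^Z(x^g)=\zeta(x)\ \text{ for }g\in G_{\mW},
\qquad
\kappa^Z(E^g)>k\ \text{ for }g\notin G_{\mW}.
\end{equation}
The only states with a label $x\in E$ are the $x^g$. So for every $x\in\Omega$, the least $\kappa^Z$-rank of a state with label $x$ is $\zeta(x)$. This proves the claim for $\mZ$.

\smallskip\noindent\emph{Lexicographic inference.}
We show that $x^{g_0}$ is $<^{\mL}$-minimal among the states with label $x$. For $x\in N$ this holds because $\xi(x^{g_0})=\emptyset$. Let $x\in E$ and $g\neq g_0$. If $g\notin G_{\mW}$, then $x^{g_0}<^{\mL}x^g$ by \eqref{eq:z}. If $g\in G_{\mW}$, both states have $\kappa^Z$-rank $j=\zeta(x)\ge1$. The state $x^g$ falsifies at least $2M$ conditionals in $\R_{j-1}$, and $x^{g_0}$ falsifies fewer. So again $x^{g_0}<^{\mL}x^g$. By \eqref{eq:chain}, $<^{\mL}$ orders the states $x^{g_0}$ exactly as $\lambda_{g_0}$ does. This proves the claim for $\mL$.

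\smallskip
For the other four modes it suffices to treat $Y=\{y\}$. If $X=\emptyset$ or $y\in N$, then $y$ lies in no $e_*(X)$. In that case $X\prec^{\mL}_\R\{y\}$ fails, and by Proposition~\ref{prop:known} so does $X\prec^*_\R\{y\}$ for every mode. We therefore assume $X\neq\emptyset$ and $y\in E$. The states with label $y$ are then the $y^g$. Note also that if $\lambda(y)\le\lambda(X)$ for an $N$-layering $\lambda$, then $X\subseteq E$, so that all $X$-states have the form $x^h$.

\smallskip\noindent\emph{Structural inference.}
If $y\in e_\sigma(X)$, then by \eqref{eq:chain} each $y^g$ has some $x^g$ with $x\in X$ below it. Otherwise $\lambda_g(y)\le\lambda_g(X)$ for some $g$. For an $X$-state $x^h$, the set $\xi(x^h)$ then contains $\xi(y^g)$ if $h=g$. It is nonempty and disjoint from $\xi(y^g)$ if $h\neq g$. So no $X$-state lies below $y^g$.

\smallskip\noindent\emph{System W.}
Let $y\in e_{\mW}(X)$. For $g\in G_{\mW}$, some $x\in X$ satisfies $x^g<^\sigma y^g$. For $g\notin G_{\mW}$, every $x\in X$ satisfies $\kappa^Z(x^{g_0})<\kappa^Z(y^g)$. In both cases an $X$-state lies below $y^g$ in $<^{\mW}$.

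If $y\notin e_{\mW}(X)$, choose $g\in G_{\mW}$ with $\lambda_g(y)\le\lambda_g(X)$. Since $\lambda_g$ refines $\zeta$, we also have $\zeta(y)\le\zeta(X)$. Consider an $X$-state $x^h$. If $h=g$, then $\xi(y^g)\subseteq\xi(x^h)$. If $h\neq g$, put $j=\kappa^Z(x^h)$, so that $j\ge\kappa^Z(y^g)\ge1$ by \eqref{eq:z}. Neither state falsifies a conditional in a layer above $\R_{j-1}$, and $x^h$ falsifies one in $\R_{j-1}$ that $y^g$ does not. In neither case is $x^h<^{\mW}y^g$.

\smallskip\noindent\emph{C-inference.}
Let $y\in e_{\mC}(X)$, and let $\kappa$ be a c-representation. For $g\in G_{\mC}$, choose $x\in X$ with $\rho_g(x)<\rho_g(y)$, and put $U=\{u\mid\rho_g(u)\ge\rho_g(y)\}$. The sets $\xi(x^g)$ and $\xi(s_{g,U})$ are disjoint subsets of $\xi(y^g)$. The pin has positive rank because it falsifies an accepted rule. Hence $\kappa(x^g)<\kappa(y^g)$. For $g\notin G_{\mC}$, the guard rules give $\kappa(x^{g_0})<\kappa(y^g)$ for any $x\in X$. Thus $X\prec^{\mC}_\R\{y\}$.

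If $y\notin e_{\mC}(X)$, choose $g\in G_{\mC}$ with $\rho_g(y)\le\rho_g(X)$. Put $a_g=M$, and $a_h=M^2$ for $h\in G_{\mC}\setminus\{g\}$. Give impact $i$ to the $i$-th ladder rule. For $h\in G_{\mC}$, give impact $a_h$ to one copy of each cut rule of $h$ that has a pin. For $h\notin G_{\mC}$, give impact $M^3$ to one guard rule of $h$. All other impacts are $0$. The resulting function $\kappa$ is positive on pins and satisfies
\[
\kappa(L_i)=i,\qquad
\kappa(x^h)=a_h\rho_h(x)\ \ (h\in G_{\mC}),\qquad
\kappa(E^h)=M^3\ \ (h\notin G_{\mC}).
\]
It clearly accepts the ladder and cut rules. It accepts the link rules because $\delta_h(x)$ is an upper set of $\rho_h$ that omits $x$. It accepts the lift rules because $k<M$, and the guard rules because $a_{g_0}\rho_{g_0}(x)<M^3$. So $\kappa$ is a c-representation. We have $\kappa(y^g)=M\rho_g(y)<M^2$, and no $X$-state has smaller rank. Thus $X\prec^{\mC}_\R\{y\}$ fails.

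\smallskip\noindent\emph{P-entailment.}
Let $y\in e_{\mP}(X)$. Every $y^g$ then falsifies a link or guard rule whose only verifying state is an $X$-state. Hence $\kappa(X)<\kappa(y)$ in every model $\kappa$ of $\R$.

If $y\notin e_{\mP}(X)$, choose $g\in G_{\mC}$ such that $y\notin\delta_g(x)$ for all $x\in X$. In particular, $\nu_g\notin X$. Put $\tau(x)=\max\{\rho_g(x),\rho_g(y)\}$ for $x\in X$, and $\tau(x)=\rho_g(x)$ otherwise. If $u\in\delta_g(x)$, then $\rho_g(u)>\rho_g(x)$, and for $x\in X$ also $\rho_g(u)>\rho_g(y)$. Therefore $\tau(u)>\tau(x)$. Define
\[
\kappa((i,\nu_g))=i,\qquad
\kappa(x^g)=M\tau(x),\qquad
\kappa(x^h)=M^2+\rho_h(x)\ \ (h\in G_{\mC}\setminus\{g\}),
\]
and give all remaining states the rank $M^3$. Then $\kappa(L_i)=i$, and all pins and all states in the sets $E^h$ have rank at least $M>k$. So the ladder, cut, and lift rules are accepted. The link rules are accepted by the properties of $\tau$ and $\rho_h$, and the guard rules because $M^2+M-1<M^3$. Finally, $\kappa(y^g)=M\rho_g(y)<M^2$, and no $X$-state has smaller rank, because $\nu_g\notin X$. Thus $X\prec^{\mP}_\R\{y\}$ fails. \qed
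\end{proof}

\section{System W and the Relations It Captures}\label{sec:main}

It remains to extract a scheme from the postulates. For a set $I$ of modes, put $d_I(U)=\bigcup_{*\in I}d_*(U)$, and call $U$ \emph{$I$-closed} if $d_I(U)\subseteq U$. A layering $\lambda$ is an \emph{$I$-model} if $d_I(X)\subseteq d^\lambda(X)$ for all $X$. By monotonicity, this holds iff $d_I(U)\subseteq U'$ for any two consecutive upper sets $U\supsetneq U'$ of $\lambda$. We write $*$-model for $\{*\}$-model.

For a single relation, the next lemma is a form of a standard fact about chains of closed sets in convex geometries \cite{EJ}. Rule (M1) allows us to apply it to two relations at once.

\begin{lemma}\label{lem:refine}
Let the relations indexed by $I$ be regular. Suppose that $I$ is a singleton, or that $I=\{\sigma,\mC\}$ and (M1) holds. Then every chain of $I$-closed sets from $\Omega$ to $\emptyset$ extends to the chain of upper sets of an $I$-model. No set has to be inserted between consecutive members $U\supsetneq U'$ with $d_I(U)\subseteq U'$.
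\end{lemma}

\begin{proof}
Let $U\supsetneq U'$ be consecutive members with $d_I(U)\not\subseteq U'$, and put $U''=U'\cup d_I(U)$. Then $U'\subsetneq U''\subseteq U$, and $U''$ is $I$-closed by monotonicity. It suffices to show $U''\neq U$. We can then insert $U''$ and repeat, and the process stops because $\Omega$ is finite.

Assume $U''=U$. If $I=\{*\}$, Lemma~\ref{lem:d}(iii) gives $d_*(U)=d_*(U')\subseteq U'$, a contradiction. If $I=\{\sigma,\mC\}$, put $Y=U'\cup d_{\mC}(U)$, so that $U=Y\cup d_\sigma(U)$. Lemma~\ref{lem:d}(iii) gives $d_\sigma(U)=d_\sigma(Y)$. Hence $U=Y\cup d_\sigma(Y)$, and (M1) gives $d_{\mC}(U)=d_{\mC}(Y)$. Thus $Y=U'\cup d_{\mC}(Y)$, and Lemma~\ref{lem:d}(iii) gives $d_{\mC}(Y)=d_{\mC}(U')\subseteq U'$. So $Y=U'$ and $U=U'\cup d_\sigma(U')=U'$, again a contradiction. \qed
\end{proof}

\begin{proposition}\label{prop:scheme}
For every admissible profile over $\Sigma$ there is a scheme on $(\Omega_\Sigma,N)$ with $e_*=d_*$ for all six modes. It has at most $1+4M2^M$ blocks, where $M=|\Omega_\Sigma|$.
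\end{proposition}

\begin{proof}
By (Reg) and \eqref{eq:norm}, there are $N$-layerings $\zeta$ and $\lambda_{g_0}$ with $d_{\mZ}=d^\zeta$ and $d_{\mL}=d^{\lambda_{g_0}}$. For $*\in\{\mW,\sigma,\mC,\mP\}$, call $(X,y)$ a \emph{$*$-gap} if $X\neq\emptyset$ and $y\in E\setminus d_*(X)$. We add one block for each of these at most $4M2^M$ gaps.

Fix a $*$-gap $(X,y)$. Let $I=\{\sigma,\mC\}$ if $*=\mC$, and $I=\{*\}$ otherwise. Let $U$ be the least $I$-closed superset of $X\cup\{y\}$. It is reached by finitely many steps $Y\mapsto Y\cup d_i(Y)$ with $i\in I$. By Lemma~\ref{lem:d}(iii) and (M1), no such step changes $d_*(Y)$. So $d_*(U)=d_*(X\cup\{y\})$. This set omits $y$, since otherwise Lemma~\ref{lem:d}(iii) would give $y\in d_*(X)$. The set $d_*(U)$ is $*$-closed because it is contained in $U$. For $*=\mC$ it is also $\sigma$-closed, by (M2). We thus have a chain of $I$-closed sets
\[
\Omega\supseteq U\supsetneq d_*(U)\supseteq\emptyset .
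\]
If $*\neq\mP$, then $X\subseteq E$ by \eqref{eq:norm}. As $E$ is $I$-closed, we get $U\subseteq E$, and we add $E$ to the chain.

Lemma~\ref{lem:refine} extends the chain to an $I$-model $\lambda$. For $*\neq\mP$ this is an $N$-layering, since nothing is inserted between $\Omega$ and $E$. Deleting all upper sets strictly between $U$ and $d_*(U)$ gives a $*$-model $\rho$ with $\rho(y)=\rho(U)\le\rho(X)$. If $*\neq\mC$, there is nothing to delete and $\rho=\lambda$. We define the block $g$ of the gap as follows.
\begin{itemize}
\item For $*=\mW$, put $g$ in $G_{\mW}$, with $\lambda_g=\lambda$.
\item For $*=\sigma$, put $g$ in $G\setminus G_{\mC}$, with $\lambda_g=\lambda$.
\item For $*=\mC$, put $g$ in $G_{\mC}\setminus G_{\mW}$, with $\lambda_g=\lambda$, $\rho_g=\rho$, and $\delta_g(x)=d^\rho(\{x\})$.
\item For $*=\mP$, put $g$ in $G_{\mC}\setminus G_{\mW}$, with $\delta_g(x)=d_{\mP}(\{u\mid\rho(u)\ge\rho(x)\})$. These sets form a chain of subsets of $E$, and they are $\{\sigma,\mC\}$-closed by (M3) and (M4). Add $\Omega$, $E$, and $\emptyset$ to this chain, and let $\lambda_g=\rho_g$ be the $\{\sigma,\mC\}$-model that Lemma~\ref{lem:refine} yields. It is an $N$-layering.
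\end{itemize}

In the last case we have $\delta_g(x)\subseteq d^\rho(\{x\})$, because $\rho$ is a $\mP$-model. So $x\notin\delta_g(x)$, and any $x$ with $\rho(x)=0$ can serve as $\nu_g$. For $g\in G_{\mW}$, including $g_0$, the layering $\lambda_g$ is a $\mW$-model. By (Inc), $\zeta(x)<\zeta(u)$ then implies $\lambda_g(x)<\lambda_g(u)$, so $\lambda_g$ refines $\zeta$. We have therefore defined a scheme.

By construction and (Inc), every $\lambda_g$ is a $\sigma$-model and every $\rho_g$ is a $\mC$-model. Also, $d_{\mP}(X')\subseteq\bigcup_{x\in X'}\delta_g(x)$ for all $g\in G_{\mC}$ and all nonempty $X'$. For the block of a $\mP$-gap, this follows by taking a $\rho$-minimal $x\in X'$. For the other blocks, the union is $d^\zeta(X')$ or $d^{\rho_g}(X')$, and (Inc) applies. Hence $d_*(X')\subseteq e_*(X')$ for all $*$ and $X'$.

Conversely, $e_*(\emptyset)=\emptyset$, and all values of $e_*$ lie inside $E$. For each $*$-gap $(X,y)$, the term of its block in \eqref{eq:ops} is contained in $d^\rho(X)$, which omits $y$. Thus $e_*=d_*$. \qed
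\end{proof}

\begin{theorem}[representation theorem]\label{thm:main}
A profile over an alphabet of $m$ atoms is realizable if and only if it is admissible. In that case it has a realization with at most $2^m+3m+5$ auxiliary atoms.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:necessity}. Sufficiency follows from Propositions~\ref{prop:scheme} and~\ref{prop:realize}, since a regular relation is determined by its operator $d$. For the bound, $M^2+2M(1+4M2^M)\le16M^22^M=2^{M+2m+4}$. \qed
\end{proof}

We now specialize this to the four relations in the theorem of Komo and Beierle. For $\emptyset\neq N\subseteq\Omega$, call a regular relation \emph{$N$-normal} if $d(X)=\Omega\setminus N$ whenever $X$ meets $N$. The least $N$-normal relation is the \emph{flat} one, given by the ranking function with value $0$ on $N$ and $1$ elsewhere. From a premise disjoint from $N$, it draws only classical consequences.

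\begin{corollary}[exact form of the capture theorem]\label{cor:four}
Four relations $\nm^{\mC}$, $\nm^{\mZ}$, $\nm^\sigma$, $\nm^{\mW}$ over $\Sigma$ are the restrictions of the corresponding inference relations of one consistent knowledge base over an extension of $\Sigma$ iff
\begin{enumerate}
\item[(i)] all four are $N$-normal for the same $N$, and $\nm^{\mZ}$ satisfies rational monotony;
\item[(ii)] $\nm^{\mW}$ contains the other three;
\item[(iii)] (M1) and (M2) hold.
\end{enumerate}
If $\nm^{\mC}$ or $\nm^\sigma$ is flat, then (iii) follows from (i). In particular, every $N$-normal relation occurs as $\nm^{\mW}$ with all of $\nm^{\mC}$, $\nm^{\mZ}$, and $\nm^\sigma$ flat.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main}. For sufficiency, let $\nm^{\mP}$ be flat. Let $\nm^{\mL}$ be given by the $\mW$-model that Lemma~\ref{lem:refine} yields for the chain $\Omega\supseteq E\supseteq\emptyset$. The only values of $d_{\mP}$ are $\emptyset$ and $E$, and these are closed for every $N$-normal relation. So (M3) and (M4) hold, and the profile is admissible.

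If $\nm^{\mC}$ is flat, (M2) holds for the same reason, and (M1) holds because $X\cup d_\sigma(X)$ meets $N$ only if $X$ does. If $\nm^\sigma$ is flat, then $d_\sigma(X)=\emptyset$ for all $X\subseteq E$. This gives (M2), and it gives (M1) for $X\subseteq E$. For the other $X$, both sides of $d_{\mC}(X\cup d_\sigma(X))=d_{\mC}(X)$ equal $E$. \qed
\end{proof}

\begin{example}
Fix any linear order on $\Omega_\Sigma$, with least world $\nu$. By Corollary~\ref{cor:four}, there is a knowledge base whose system~W inference on $\Sigma$ follows this order, while its other three relations are flat. Let $A$ be a consistent formula over $\Sigma$ that excludes $\nu$. From $A$, system~W decides every formula over $\Sigma$. Among these formulas, c-inference, system~Z, and structural inference yield only the classical consequences of $A$. For $|\Sigma|\ge2$, all three inclusions of \cite{KB20} are thus strict for the same knowledge base and the same queries.
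\end{example}

The number of auxiliary atoms in Theorem~\ref{thm:main} is optimal up to the linear term, even if only system~W is prescribed.

\begin{proposition}\label{prop:lower}
For every $m\ge2$, some admissible profile over $m$ atoms has no realization with fewer than $2^m-m-2$ auxiliary atoms.
\end{proposition}

\begin{proof}
Fix distinct worlds $\nu$ and $y$. Let $Q$ be the set of the other $M-2$ worlds, and let $h=|Q|/2$. Take one state for $\nu$ and one for each $x\in Q$. For each $Y\subseteq Q$ of size $h$, take a state $y_Y$ with label $y$. Put $\nu$ below all other states, and put $x\in Q$ below $y_Y$ iff $x\in Y$. This defines a $\{\nu\}$-normal relation. For $X\subseteq Q$, we have $y\in d(X)$ iff $X$ meets every such $Y$, that is, iff $|X|>h$. By Corollary~\ref{cor:four}, the relation is the $\mW$-component of an admissible profile.

Consider any realization. For each $X\subseteq Q$ of size $h$, some extension $\omega_X$ of $y$ to the full alphabet has no $X$-world below it in $<^{\mW}$. If $\omega_X=\omega_{X'}$ for $X\neq X'$, then $y\notin d(X\cup X')$, although $|X\cup X'|>h$. So $y$ has at least $\binom{M-2}{h}\ge2^{M-2}/(M-1)>2^{M-m-2}$ extensions. \qed
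\end{proof}

Finally, we turn to general principles connecting the six modes. A \emph{law} is a Boolean combination of statements $A\nm^*B$, where $*$ is any of the six modes and $A,B$ are propositional formulas in schematic letters. It is \emph{valid} if it holds for every consistent knowledge base, over any finite alphabet, under every substitution of formulas for the letters. The rules of system~P, rational monotony, the inclusions, and the mixed rules can all be written as laws. Auxiliary atoms play no role in this notion. The small model argument below follows the pattern used for conditional logics in \cite{FH}.

\begin{theorem}[laws of the six modes]\label{thm:laws}
A law is valid iff it holds in every admissible profile under every substitution. An invalid law with $n$ statements fails for a knowledge base with $O(n^5)$ conditionals over $O(\log(n+1))$ atoms. Deciding validity is coNP-complete.
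\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}.

Consider a scheme on a finite set $\Omega$, together with a subset of $\Omega$ for each letter of the law. Call this a \emph{certificate} if the law is false when $A\nm^*B$ is read as $A\ol B\subseteq e_*(A)$. By Propositions~\ref{prop:necessity} and~\ref{prop:scheme}, every invalid law has a certificate. We first shrink it.

Write the statements as $Y_i\subseteq e_{*_i}(X_i)$ for $1\le i\le n$. For each false statement, choose $y_i\in Y_i\setminus e_{*_i}(X_i)$. If $e_{*_i}$ is an intersection in \eqref{eq:ops}, choose also a block whose term omits $y_i$. Let $G'$ consist of the chosen blocks and $g_0$. Let $\Omega'$ consist of the points $y_i$, the points $\nu_g$ for $g\in G'\cap G_{\mC}$, and the following points of each nonempty $X_i$:
\begin{itemize}
\item a $\zeta$-minimal point;
\item for each $g\in G'$, a $\lambda_g$-minimal point, which for $g\in G_{\mC}$ is also $\rho_g$-minimal;
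\item for each $g\in G'\cap G_{\mC}$, a point $x$ for which $\delta_g(x)$ is largest.
\end{itemize}
Then $|G'|\le n+1$ and $|\Omega'|=O(n^2)$. Keep only the blocks in $G'$, and intersect $N$, all upper sets, and the sets assigned to the letters with $\Omega'$. This gives a scheme on $\Omega'$. For each retained term of \eqref{eq:ops}, the new value at $X_i\cap\Omega'$ is the old value at $X_i$ intersected with $\Omega'$. So true statements remain true, and the points $y_i$ still refute the false ones. We have obtained a certificate of polynomial size.

Conversely, take any certificate on a set $\Omega'$. Choose $\Sigma$ with $|\Omega'|\le|\Omega_\Sigma|\le2|\Omega'|$ and a surjection $f:\Omega_\Sigma\to\Omega'$. Replace $N$, all upper sets, and the sets assigned to the letters by their preimages under $f$. Replace $\delta_g$ by $x\mapsto f^{-1}(\delta_g(f(x)))$. The operators \eqref{eq:ops} commute with taking preimages, so this is a certificate on $\Omega_\Sigma$. Proposition~\ref{prop:realize} turns it into a knowledge base that refutes the law. For the small certificate we have $M=O(n^2)$ and at most $n+1$ blocks, which gives the stated bounds.

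Certificates can be checked in polynomial time, so validity is in coNP. It is coNP-hard because the law $\ol A\nm^{\mW}\bot$ is valid iff $A$ is a tautology. \qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

We have extended the theorem that system~W captures c-inference, system~Z, and structural inference to a complete description of how these relations, together with p-entailment and lexicographic inference, can coexist on a subalphabet of a consistent knowledge base. The only constraints are the usual inference postulates, the known inclusions, agreement on normal premises, and four mixed rules. The same list accounts for every valid law about the six modes.

Proposition~\ref{prop:lower} shows that auxiliary atoms cannot be avoided in general. We leave open which profiles can be realized without them. It would also be of interest to include credulous and weakly skeptical c-inference, and to treat knowledge bases that make some worlds impossible.

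\end{document}
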